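# Regrouping and Equivalence of Composed Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiroušek (1997) proved that in $P_1\triangleright P_2\triangleright P_3$ the last two measures can be merged in advance, without knowing $P_1$. We replace this theorem by a necessary and sufficient condition. It covers every expression formed from distinct positive measures by right composition, left composition and marginalization, and every proposed regrouping of it into a sequence. The merging operators may be arbitrary maps. The condition can be checked in polynomial time, and it is the same on all finite spaces with at least two values per variable.

The proof uses a normal form whose factors are multiplicatively independent. This form also decides in polynomial time whether two expressions are equivalent, which Malvestuto (2014) studied for special classes. An invalid change of ordering or bracketing already fails for almost all measures on three-valued variables. We also obtain exact criteria for conditional independence and for conversion into a perfect sequence.

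## 1 NOTATION

Let $V$ be a finite set of variables, where $v\in V$ takes values in a finite set $X_v$ with $|X_v|\ge2$. For $L\subseteq V$ put $X_L=\times_{v\in L}X_v$, and write $P^{(L)}$ for the marginal of $P$ on $X_L$. Measures are strictly positive probability measures unless we say otherwise. For $P$ on $X_J$ and $Q$ on $X_K$, the right and left compositions are

$$P\triangleright Q=\frac{PQ}{Q^{(J\cap K)}},\qquad P\triangleleft Q=Q\triangleright P .$$

Unbracketed operators are applied from left to right. Throughout, $P_i$ is a measure on $X_{K_i}$, with $K_i\ne\emptyset$, for $i=1,\dots,n$.

Theorem 1 of (Jiroušek 1997) states that

$$P_1\triangleright P_2\triangleright P_3=P_1\triangleright\Phi(P_2,P_3),\qquad \Phi(P_2,P_3)=\bigl(P_3^{((K_1\setminus K_2)\cap K_3)}P_2\bigr)\triangleright P_3. \tag{1}$$

Our aim is to find all statements of this kind.

An *expression* $E$ and its set of variables $K(E)$ are defined by three rules.

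- $P_i$ is an expression with variables $K_i$.
- If $L\subseteq K(E)$, then $E^{(L)}$ is an expression with variables $L$.
- If no $P_i$ occurs in both $E$ and $F$, then $E\triangleright F$ is an expression with variables $K(E)\cup K(F)$.

Left compositions are always rewritten as right ones. A linear order on $\{1,\dots,n\}$ *suits* an expression if, in each subexpression $E\triangleright F$, the indices in $E$ precede those in $F$. Such an order always exists.

A *scheme* for $E$ is a sequence $(L_1,J_1),\dots,(L_m,J_m)$ with $\bigcup_r L_r=K(E)$ and $J_r\subseteq\{1,\dots,n\}$. It is *feasible* if there are maps $\Phi_r$, assigning to $(P_j)_{j\in J_r}$ a measure on $X_{L_r}$, such that

$$E=\Phi_1\bigl((P_j)_{j\in J_1}\bigr)\triangleright\dots\triangleright\Phi_m\bigl((P_j)_{j\in J_m}\bigr)\quad\text{for all }P_1,\dots,P_n .$$

Thus (1) shows that the scheme $(K_1,\{1\}),(K_2\cup K_3,\{2,3\})$ is feasible for $P_1\triangleright P_2\triangleright P_3$. Our main result, Theorem 2, determines the feasible schemes of every expression.

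"Almost all" refers to Lebesgue measure on the product of the probability simplices. Running times are measured in the length of the expressions and the sets involved. No probability table is part of the input.

## 2 NORMAL FORMS

Write $P_i=f_i/\sum f_i$, where $f_i$ is an arbitrary positive table on $X_{K_i}$. One variable may be summed out at several places in an expression, so we keep track of the individual arguments of the tables. A *slot* is a pair $(i,v)$ with $v\in K_i$, and $v$ is its *type*.

Terms and formulae are defined by simultaneous induction.

- An index $i$ is a *simple term*. Its *free slots* are all the slots $(i,v)$, and its *support* is $\{i\}$.
- A *formula* is a triple $N=(\mathcal C,I,D)$. Here $I$ is a set of indices, the *numerators*, and $D$ is a finite multiset of compound terms, the *denominators*. Together they are the *factors* of $N$. The members of $\mathcal C$, the *classes*, are pairwise disjoint nonempty sets. Each class consists of free slots of factors, all of one type.
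- The free slots of $N$ are the free slots of its factors that lie in no class. Its support, $\operatorname{supp}N$, is the union of the supports of its factors.
- A factor *meets* a set of slots if one of its free slots lies in that set. This defines a bipartite *incidence graph* on the factors and classes. A *compound term* is a formula with at least one class and a connected incidence graph.

Let $\xi$ assign to each free slot of type $v$ an element of $X_v$. The value of the term $i$ is $f_i(\xi)$, and the value of a formula is

$$N(\xi)=\sum_z\frac{\prod_{i\in I}f_i(\xi,z)}{\prod_{d\in D}d(\xi,z)} .$$

The sum runs over all ways $z$ of giving one common value to the slots of each class. A summation inside a denominator is local to that denominator. For $x\in X_L$, the symbol $N(x)$ means that every free slot of type $v$ receives $x_v$.

For $\mathcal T\subseteq\mathcal C$, let $N[\mathcal T]$ consist of the classes in $\mathcal T$ and all factors meeting one of them, with multiplicities. We call $N$ *reduced* if no $N[\mathcal T]$ is a denominator of $N$.

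Fix an order of the indices. A numerator $i$ *owns* a set $c$ of slots if it meets $c$ and strictly precedes every index in the support of every other factor meeting $c$. A formula is *regular* if it is reduced, each of its classes has an owner, and its denominators are regular. Simple terms are regular as well.

A factor is *loose* if it meets no class. The rest of the incidence graph splits into connected pieces $N[\mathcal T]$, the *components* of $N$. In the free abelian group generated by all terms, put

$$\mu(N)=\frac{\prod(\text{components})\cdot\prod(\text{loose numerators})}{\prod(\text{loose denominators})}.$$

**Lemma 1.** Let $N$ be regular. Then nothing cancels in $\mu(N)$, all its terms are regular, and $\mu(N)$ determines $N$. The values of $N$ and $\mu(N)$ agree. The support and the free slots of $N$ are the unions of those of the terms of $\mu(N)$.

*Proof.* A component contains all factors meeting its classes, so it inherits regularity. It differs from every loose denominator because $N$ is reduced. Hence the components and loose factors can be read off from $\mu(N)$, and they make up $N$. The sum defining $N(\xi)$ splits over the components. □

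Suppose that $d=N[\mathcal T]$ is a denominator of $N$. To *cancel* $d$, delete the classes in $\mathcal T$, all factors meeting them, and one copy of $d$. Then remove from the remaining classes the slots that are no longer free in any factor.

**Lemma 2.** The owner of a set of slots disjoint from $\bigcup\mathcal T$ survives the cancellation and remains its owner. If all classes of $N$ have owners, the result is a formula with the same value, and its free slots are among those of $N$.

*Proof.* Let $i$ own such a set $c$. If $i$ met a class in $\mathcal T$, it would be a numerator of $d$, and its slot in $c$ would be free in $d$. Then $d$ would meet $c$ and have $i$ in its support, contrary to ownership. So $i$ survives, and deleting other factors preserves its ownership.

Consequently no remaining class becomes empty. The remaining factors do not meet $\bigcup\mathcal T$, so no slot becomes free. Finally, $d$ itself does not meet $\bigcup\mathcal T$. Summing over the classes in $\mathcal T$ first therefore produces the value of $d$, which cancels against that denominator. □

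Let $c_v(N)$ be the set of free slots of $N$ of type $v$. We now attach to each expression $E$ its *normal form* $\langle E\rangle$.

**Procedure**

1. $\langle P_i\rangle=(\emptyset,\{i\},\{Z_i\})$. Here $Z_i$ has the single factor $i$, and each slot of $i$ forms a class of $Z_i$.
2. To obtain $\langle E^{(L)}\rangle$, add the sets $c_v(\langle E\rangle)$, $v\in K(E)\setminus L$, to the classes of $\langle E\rangle$. Cancel as long as possible.
3. To obtain $\langle E\triangleright F\rangle$, put $S=K(E)\cap K(F)$ and compute $M=\langle F^{(S)}\rangle$. Pool the classes and factors of $\langle E\rangle$ and $\langle F\rangle$. Delete the loose factors of $M$, and add the components of $M$ as denominators. Cancel as long as possible. ◇

Cancellations may be made in any order. The proof of Theorem 3 shows that the outcome is always the same.

**Lemma 3.** For every order suiting $E$, the formula $\langle E\rangle$ is regular. Its support consists of indices occurring in $E$, its free slots have types in $K(E)$, and $c_v(\langle E\rangle)$ has an owner for each $v\in K(E)$. Moreover $\langle E\rangle(x)=E(x)$, and the Procedure takes polynomial time.

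*Proof.* We use induction on $E$. The assertions are clear for step 1. For step 2 they follow from Lemma 2, since the added classes have owners.

Consider step 3 before its final cancellations. The factors of $M$ form a submultiset of those of $\langle F\rangle$. The free slots of $M$ are free in $\langle F\rangle$ and have types in $S$. So neither a loose factor nor a component of $M$ meets a class of $\langle E\rangle$ or $\langle F\rangle$, or a set $c_v(\langle F\rangle)$ with $v\notin S$. By Lemma 1 we obtain a formula with regular denominators and value $EF/F^{(S)}$.

Its classes, and its sets $c_v$ with $v\in K(F)\setminus S$, are met by the same factors as before and keep their owners. For $v\in K(E)$, the owner of $c_v(\langle E\rangle)$ owns the new $c_v$, because it precedes all indices in $F$. Lemma 2 handles the cancellations.

For the running time, note that each component contains an owner. Each of the at most $n-1$ compositions therefore adds at most $n$ denominators. Together with the $Z_i$, at most $n^2$ denominators are ever added. Store each distinct term once, with pointers to its denominators, so that comparing two terms means comparing lists of polynomial length. A denominator $d$ can equal $N[\mathcal T]$ only when $\mathcal T$ is its own family of classes, so one comparison tests whether it can be cancelled. Each cancellation deletes a denominator. □

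**Example**

Let $K_1=\{u\}$, $K_2=\{v\}$ and $K_3=\{u,v\}$. In ordinary notation,

$$\langle P_1\triangleright(P_2\triangleright P_3)\rangle=\frac{f_1(u)f_2(v)f_3(u,v)}{Z_1\,a(v)\,b(u)},\qquad a=\sum_u f_3,\quad b=\sum_v\frac{f_2f_3}{a}.$$

When $v$ is summed out, $b$ is cancelled and $f_1/Z_1$ remains. When $u$ is summed out, no cancellation is possible. ◇

## 3 INDEPENDENCE OF TERMS

We now show that the Procedure overlooks no simplification. Call an index $i$ *exposed* in a term $t$ if $t=i$, or if $i$ is a numerator of $t$ that lies in the support of no denominator of $t$.

Let $i$ be exposed in a compound term $t$, and let $B$ be the set of those $v$ for which $(i,v)$ lies in a class. Let $N$ arise from $t$ by deleting $i$ and the classes it meets. The free slots of $N$ that belonged to a deleted class are called *linked*. Then

$$t(\xi)=\sum_{y\in X_B}f_i(\xi,y)\,N(\xi,y), \tag{2}$$

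where every linked slot of type $v$ receives $y_v$.

**Lemma 4.** Let $t$ be a regular compound term. The least index of its support is exposed. For every exposed $i$, the set $B$ is nonempty, $N$ is regular with support $\operatorname{supp}t\setminus\{i\}$, and each term of $\mu(N)$ has a linked free slot.

*Proof.* Every denominator meets a class, whose owner precedes the whole support of that denominator. So the least index is exposed.

The classes of $N$ are met by the same factors as in $t$, so $N$ is regular. Its support is as stated because $i$ is exposed. Connectedness of $t$ gives $B\neq\emptyset$. Finally, a path in the incidence graph of $t$ from a component or loose factor of $N$ to $i$ must leave that piece through a deleted class. This supplies a linked free slot. □

From now on, regard the numbers $f_i(x)$ as independent indeterminates over $\mathbb R$. An *entry* is a pair $(t,\xi)$ consisting of a term and an assignment to its free slots. Its support is that of $t$, and its value $t(\xi)$ is a nonzero rational function. We work in either of two settings.

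- **(I)** All terms considered are regular for one fixed order.
- **(II)** Each term considered is regular for some order, and $|X_v|\ge3$ for all $v$.

**Theorem 1.** In either setting, consider a product of nonzero integer powers of the values of pairwise distinct entries. It depends on the table $f_j$ if and only if $j$ lies in the support of one of the entries. In particular, a nonempty product of this kind is not constant.

*Proof.* We attach to each entry $e=(t,\xi)$ an irreducible polynomial $p_e$ with the following properties.

- **(a)** $p_e$ involves $f_j$ exactly when $j\in\operatorname{supp}t$. For each exposed $i$, it has degree one in $f_i$, and $t(\xi)/p_e$ is free of $f_i$.
- **(b)** In setting (II), if $p_e$ has degree one in $f_j$, then $j$ is exposed in $t$.
- **(c)** Distinct entries have nonproportional polynomials.

Degree in a table means total degree in its indeterminates.

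First we check that (a) and (c) imply the theorem. Among the entries of the product whose support contains $j$, choose $e=(t,\xi)$ with inclusion-maximal support. For any entry $e'=(t',\xi')$ of the product, the quotient $t'(\xi')/p_{e'}$ involves only the tables of a proper subset of $\operatorname{supp}t'$. By maximality, $p_e$ occurs in the factorization of none of these quotients. Together with (c) this gives:

$$\text{the multiplicity of }p_e\text{ in the product is the exponent of }e. \tag{3}$$

So the product depends on $f_j$. The converse is obvious.

We prove (a)–(c) by induction on the size of the support. For smaller supports we may therefore use (3) and the theorem itself.

**(a)** For a simple term $i$ take $p_e=f_i(\xi)$. For a compound term, choose an exposed $i$ and use (2). Write $N(\xi,y)=h\,g_y$, where $h$ is a rational function and the $g_y$, $y\in X_B$, are polynomials with greatest common divisor one. All of these are free of $f_i$. Put

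$$p_e=\sum_{y\in X_B}f_i(\xi,y)\,g_y. \tag{4}$$

In any factorization of $p_e$ into two factors, one is free of $f_i$ and hence divides every $g_y$. So $p_e$ is irreducible, and $t(\xi)=h\,p_e$.

Call $y,\bar y\in X_B$ *opposite* if they differ in every coordinate. Writing $\mu(N)=\prod_s s^{k_s}$ with $k_s\ne0$, we have

$$\frac{g_y}{g_{\bar y}}=\prod_s\left(\frac{s(\xi,y)}{s(\xi,\bar y)}\right)^{k_s}. \tag{5}$$

For opposite points the entries on the right are pairwise distinct, since each $s$ has a linked slot. By induction, (5) depends on every $f_j$ with $j\in\operatorname{supp}t\setminus\{i\}$, and hence so does $p_e$.

Thus $p_e$ is the only irreducible factor of $t(\xi)$ that involves all tables of the support. Up to a scalar it does not depend on the choice of $i$, which proves (a) for all exposed indices.

**(b)** We may assume that $t$ is compound and that $j$ differs from the exposed index $i$ used in (4). Each $g_y$ then has degree at most one in $f_j$.

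Choose a term $s$ of $\mu(N)$ whose support is maximal among those containing $j$. Choose three pairwise opposite points $y_1,y_2,y_3$, and let $q_1,q_2,q_3$ be the polynomials of the corresponding entries of $s$. They are pairwise nonproportional and involve $f_j$. By (3) and (5), the multiplicity of $q_a$ in $g_{y_a}/g_{y_b}$ is $k_s$ whenever $a\ne b$.

If $k_s<0$, then $q_2q_3$ divides $g_{y_1}$, contrary to the degree bound. So $k_s>0$, and $q_a^{k_s}$ divides $g_{y_a}$. It follows that $k_s=1$, that $q_a$ has degree one in $f_j$, and that $g_{y_a}/q_a$ is free of $f_j$.

By induction $j$ is exposed in $s$, so $s(\xi,y_a)/q_a$ is also free of $f_j$. Hence in (5), taken for $y_1,y_2$, the product over the terms other than $s$ is free of $f_j$. By induction, none of those terms has $j$ in its support.

Every denominator of $t$ is either a loose denominator of $N$ or a denominator of a component of $N$. We have shown that none of them has $j$ in its support. So $j$ is exposed in $t$.

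**(c)** Let $e=(t,\xi)$ and $e'=(t',\xi')$ have proportional polynomials. By (a), their supports agree. Some index $i$ is exposed in both terms. In setting (I) take the least index. In setting (II) take any index exposed in $t$, and apply (a) to $t$ and (b) to $t'$.

The polynomial of a simple term contains one indeterminate of $f_i$, whereas (4) contains at least two. So if either term is simple, both are, and $e=e'$.

Otherwise expand both terms as in (2), obtaining $B,N$ and $B',N'$. The indeterminates of $f_i$ occurring in (4) determine $B$ and the values of $\xi$ on the slots $(i,v)$ with $v\notin B$. So these data agree for $e$ and $e'$.

Fix opposite $y,\bar y$. The ratios (5) for $e$ and $e'$ are equal. By induction, they are equal as formal products of entries. Hence the same terms occur in $\mu(N)$ and $\mu(N')$. For each such term $s$, the assignments $(\xi,y),(\xi,\bar y)$ and $(\xi',y),(\xi',\bar y)$ induce the same unordered pair of assignments to the free slots of $s$.

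The two members of this pair differ exactly at the linked slots. So $s$ has the same linked slots in both expansions. At a linked slot of type $v$, one member has the value $y_v$ and the other has $\bar y_v$. Hence the pairs agree as ordered pairs. It follows that the exponents of $s$ agree, and that $\xi$ and $\xi'$ agree on its unlinked free slots.

By Lemma 1, $N=N'$. For $v\in B$, the deleted class of type $v$ consists of $(i,v)$ and the linked slots of type $v$, so these classes agree too. Therefore $t=t'$ and $\xi=\xi'$. □

## 4 REGROUPING OF ITERATED COMPOSITIONS

Given a scheme for $E$, put $U_0=\emptyset$, $U_r=L_1\cup\dots\cup L_r$ and

$$\nu_r=\mu\bigl(\langle E^{(U_r)}\rangle\bigr)\big/\mu\bigl(\langle E^{(U_{r-1})}\rangle\bigr).$$

Consider the terms with nonzero exponent in $\nu_r$. Let $L_r^*$ be the set of types of their free slots, and let $J_r^*$ be the union of their supports. These sets do not depend on the spaces $X_v$, and by Lemma 3 they can be computed in polynomial time.

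**Theorem 2.** The scheme $(L_1,J_1),\dots,(L_m,J_m)$ is feasible for $E$ if and only if

$$L_r^*\subseteq L_r\quad\text{and}\quad J_r^*\subseteq J_r\qquad(r=1,\dots,m).$$

In that case one may take for $\Phi_r$ the marginal $E^{(L_r)}$, evaluated with every $P_j$, $j\notin J_r$, replaced by the uniform measure.

If $L_r^*\not\subseteq L_r$ for some $r$, then for almost all $P_1,\dots,P_n$ there are no measures $Q_1,\dots,Q_m$ on $X_{L_1},\dots,X_{L_m}$ with $E=Q_1\triangleright\dots\triangleright Q_m$.

*Proof.* The value of $\nu_r$ is the conditional measure $\kappa_r=E^{(U_r)}/E^{(U_{r-1})}$, and $E=\kappa_1\cdots\kappa_m$.

Suppose the inclusions hold. Then $\kappa_r$ depends only on the variables in $L_r$. Summing $E^{(U_r)}=E^{(U_{r-1})}\kappa_r$ over the variables in $U_{r-1}\setminus L_r$ gives

$$\kappa_r=E^{(L_r)}\big/E^{(L_r\cap U_{r-1})}$$

for every choice of the measures. Also, $\kappa_r$ does not change when the $P_j$ with $j\notin J_r$ are replaced. So the proposed maps satisfy $\Phi_r/\Phi_r^{(L_r\cap U_{r-1})}=\kappa_r$, and their composition is $E$.

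Conversely, if $E=Q_1\triangleright\dots\triangleright Q_m$, then $E^{(U_r)}=Q_1\triangleright\dots\triangleright Q_r$, and so

$$\kappa_r=Q_r\big/Q_r^{(L_r\cap U_{r-1})}. \tag{6}$$

An order suiting $E$ suits all its marginals. Hence Theorem 1 applies to the terms of $\nu_r$ in setting (I).

Let $v\in L_r^*\setminus L_r$, and let $x,x'\in X_{U_r}$ differ exactly at $v$. Equation (6) requires $\kappa_r(x)/\kappa_r(x')=1$. In this ratio, the terms with no free slot of type $v$ cancel, while each of the other terms contributes two distinct entries. By Theorem 1 the ratio is a nonconstant rational function. It is unchanged by rescaling the tables, so it differs from $1$ for almost all normalized tables. This proves the last assertion and the necessity of $L_r^*\subseteq L_r$.

Finally, let the scheme be feasible and let $j\notin J_r$. By (6) with $Q_r=\Phi_r$, the value $\kappa_r(x)$ stays fixed as $f_j$ ranges over the positive tables. So it is free of $f_j$ as a rational function. Theorem 1 gives $j\notin J_r^*$. □

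Jiroušek (1997) remarks, without proof, that (1) has no counterpart for left composition. The exceptions can now be listed exactly. They are the cases in which $\triangleleft$ is already associative.

**Corollary 1.** A map $\Phi$ into measures on $X_{K_2\cup K_3}$ satisfying

$$P_1\triangleleft P_2\triangleleft P_3=P_1\triangleleft\Phi(P_2,P_3)\quad\text{for all }P_1,P_2,P_3$$

exists if and only if one of the sets $K_1\cap K_2$, $K_1\cap K_3$ contains the other. In that case $\Phi(P_2,P_3)=P_2\triangleleft P_3$.

*Proof.* Put $A=K_1\cap K_2$, $B=K_1\cap K_3$, $L=K_2\cup K_3$ and $E=P_3\triangleright(P_2\triangleright P_1)$. The required identity forces $\Phi=E^{(L)}$. We have

$$P_2\triangleright P_1=P_2\cdot\frac{P_1^{(A\cup B)}}{P_1^{(A)}}\cdot\frac{P_1}{P_1^{(A\cup B)}} ,$$

and the last factor sums to one over the variables in $K_1\setminus L$. If $B\subseteq A$, the middle factor is $1$. If $A\subseteq B$, it depends only on variables in $K_3$ and cancels on composition with $P_3$. In both cases $E=(P_3\triangleright P_2)\triangleright P_1$.

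Otherwise choose $v\in A\setminus B$ and $w\in B\setminus A$. In neither composition does the set $S$ of step 3 contain both $v$ and $w$. So the numerator $1$ is never deleted as a loose factor, and no denominator of $\langle E\rangle$ has free slots of both types. The pooled formulae have no classes and admit no cancellation. Hence $1$ is a numerator of $\langle E\rangle$.

It also survives in $\langle E^{(L)}\rangle$, since cancelling it would require a denominator in which both $(1,v)$ and $(1,w)$ are free. By Lemma 1 and Theorem 1, $E^{(L)}$ depends on $P_1$. So $\Phi$ does not exist. □

We turn to changes of ordering and bracketing that use no new operator. For measures with zeros, $P\triangleright Q$ is defined when the marginal of $P$ on the common variables vanishes wherever that of $Q$ does. Its value at such points is zero.

**Theorem 3.** Let $E$ and $F$ be expressions with $K(E)=K(F)$.

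1. If $\langle E\rangle=\langle F\rangle$, then $E=F$ on all finite spaces and for all measures, positive or not, for which both sides are defined.
2. Let $\langle E\rangle\ne\langle F\rangle$. Suppose that some order suits both expressions, or that $|X_v|\ge3$ for all $v$. Then for almost all measures, $E(x)\ne F(x)$ at every point $x$.

Consequently, whether $E=F$ holds on all finite spaces can be decided in deterministic polynomial time.

*Proof.* For positive measures, assertion 1 follows from Lemma 3. To extend it, let positive measures $P^k,Q^k$ converge to $P,Q$, where $P\triangleright Q$ is defined. We claim that $P^k\triangleright Q^k\to P\triangleright Q$. This is clear at points where the relevant marginal of $Q$ is positive. At any other point,

$$0\le (P^k\triangleright Q^k)(x)\le P^k(x)\to0 .$$

By induction, any defined expression is the limit of its values at positive approximations, and assertion 1 follows.

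In assertion 2, the quotient $\mu(\langle E\rangle)/\mu(\langle F\rangle)$ is nontrivial by Lemma 1. Distinct terms give distinct entries at $x$. By Theorem 1, $E(x)/F(x)$ is a nonconstant rational function, and as before it differs from $1$ for almost all measures. The same argument in setting (I) shows that two runs of the Procedure on one expression have the same outcome.

The decision algorithm computes both normal forms with a common store of terms and compares them. □

## 5 GRAPH MODELS

A sequence $Q_1,\dots,Q_m$ is *perfect* if $Q_1\triangleright\dots\triangleright Q_r=Q_1\triangleleft\dots\triangleleft Q_r$ for all $r$. Equivalently, each $Q_r$ agrees with $Q_1\triangleright\dots\triangleright Q_{r-1}$ on their common variables (Jiroušek 1997, Lemma 8). Theorem 4 of that paper converts a perfect sequence into one over a decomposable covering in which every $K_i$ lies in some member. The next assertion says exactly when such a conversion exists, for any expression and any covering.

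**Corollary 2.** Let $L_1\cup\dots\cup L_m=K(E)$. If $L_r^*\subseteq L_r$ for all $r$, then $E^{(L_1)},\dots,E^{(L_m)}$ is always a perfect sequence with composition $E$. Otherwise, for almost all measures, no sequence over $L_1,\dots,L_m$ has composition $E$.

*Proof.* Apply Theorem 2 with every $J_r=\{1,\dots,n\}$. The sequence obtained is perfect because its members and its initial compositions are all marginals of $E$. □

**Corollary 3.** Let $A,B,C\subseteq K(E)$ be disjoint. If no term of $\mu(\langle E^{(A\cup B\cup C)}\rangle)$ has free slots with types in both $A$ and $B$, then $A$ and $B$ are conditionally independent given $C$ under $E$, for all measures. Otherwise this independence fails for almost all measures.

*Proof.* In the first case, the marginal $G=E^{(A\cup B\cup C)}$ is the product of a function on $X_{A\cup C}$ and a function on $X_{B\cup C}$.

In the second case, some term has free slots of types $v\in A$ and $w\in B$. Choose two values for each of $v$ and $w$ and fix all other coordinates. This gives four points $x_{00},x_{01},x_{10},x_{11}$. Conditional independence requires

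$$\frac{G(x_{00})\,G(x_{11})}{G(x_{01})\,G(x_{10})}=1 .$$

Terms lacking a free slot of one of the two types cancel. Each remaining term contributes four distinct entries. By Theorem 1 in setting (I), the ratio is not constant. □

**Example**

Let $K_1=\{u\}$, $K_2=\{w\}$, $K_3=\{u,v\}$, $K_4=\{v,w\}$ and $E=(P_1\triangleright P_2)\triangleright(P_3\triangleright P_4)$. Every $K_i$ lies in a member of the decomposable covering $\{u,v\},\{v,w\}$. However, $\langle E\rangle$ has the loose denominator

$$\sum_v\frac{f_3(u,v)f_4(v,w)}{\sum_{w'}f_4(v,w')},$$

with free slots of types $u$ and $w$. By Corollary 3, $E$ almost never decomposes along this covering. So the hypothesis on the covering that suffices for sequences does not suffice once brackets are allowed. ◇

## 6 CONCLUSIONS

One normal form, computable in polynomial time, decides which measures of an expression can be merged in advance, which reorderings are valid, and which conditional independences hold. These time bounds concern the structure of a model, and not the numerical evaluation of its sums.

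The closest earlier work is that of Malvestuto (2014), who introduced bracketed compositional expressions over semifields and discussed their conditional independences. He characterized the set systems on which all expressions with a given first set are equivalent, and did the same for expressions with the running intersection property. Theorem 3 treats arbitrary pairs of expressions in the probabilistic case. Symbolic computation of marginals of such expressions appears in (Malvestuto 2015). For unbracketed sequences, the induced independence structures are studied in (Kratochvíl 2011), (Jiroušek, Kratochvíl 2015) and (Malvestuto 2016).

Several ingredients are borrowed. Cancellation is a form of barren node removal (Shachter 1986). Jiroušek (2000) observed that the auxiliary marginal in (1) may be replaced by a uniform measure. The passage from a nonzero polynomial to an "almost all" statement follows (Meek 1995). To our knowledge, Theorem 1 and the necessity statements derived from it are new.

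One question remains open. We do not know whether assertion 2 of Theorem 3 holds when some variables are binary and no order suits both expressions. This affects neither Theorem 2 and the corollaries nor the decision of equivalence on all finite spaces.

The requirement that each measure occur at most once cannot simply be dropped from Theorem 3. For $P$ on $X_{\{u,v,w\}}$ and $R$ on $X_u$, put

$$T_vR=\Bigl(\bigl(R\triangleright P^{(\{u,v\})}\bigr)^{(\{v\})}\triangleright P^{(\{u,v\})}\Bigr)^{(\{u\})},$$

and define $T_w$ likewise. Both maps are affine in $R$ and fix $P^{(\{u\})}$, so they commute when $|X_u|=2$. Now let $u$ be uniform on $\{1,2,3\}$, and let $v$ and $w$ be the indicators of $u=1$ and $u=3$. For $R=(1,0,0)$ we get $T_wT_vR=(\tfrac12,\tfrac12,0)$ and $T_vT_wR=(\tfrac12,\tfrac14,\tfrac14)$. The difference persists for nearby positive measures. With repetitions, therefore, an identity can depend on the spaces even when the measures appear in the same order on both sides.
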